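\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Convergence Proof for the\\ Generalized Lanczos Trust-Region Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Lanczos trust-region (GLTR) method solves a large trust-region
subproblem (TRS) over a growing sequence of Krylov subspaces. Jia and Wang
bounded the error of its Lagrangian multiplier, at suitably large iterations
$k$, by an explicit bounded factor times $t^{2(k+1)}$, where $t$ is the
conjugate gradient convergence factor of the optimally shifted matrix. We derive
their bound, with the same constants and an explicit threshold for $k$, from one
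identity for the norm of a conjugate gradient iterate. The threshold involves the
gap between the two largest distinct eigenvalues. An example shows that some such
dependence is unavoidable: the bound can fail from a fixed iteration until the
Lanczos process terminates. The same identity gives a bound of order
$(k+1)t^{2(k+1)}$ that holds at every iteration, and this order is optimal. Short
proofs of a-priori bounds for the objective value, the solution and the residual
norm are included.
\end{abstract}

\noindent{\bf Key words.} trust-region subproblem, GLTR method, a-priori bound,
Lagrangian multiplier, conjugate gradient method, Chebyshev polynomial

\section{Introduction}

Given a symmetric $A\in\mathbb{R}^{n\times n}$, a nonzero $g\in\mathbb{R}^n$ and
a radius $\Delta>0$, the trust-region subproblem (TRS) reads
\begin{equation}\label{P}
\min_{\|s\|\le\Delta} q(s)=g^Ts+\tfrac12 s^TAs .
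\end{equation}
Its solutions have the following classical description \cite{CGT,MS}.

\begin{theorem}\label{kkt}
A feasible $s_{opt}$ solves \eqref{P} exactly when some $\lambda_{opt}\ge0$
satisfies
\[
(A+\lambda_{opt}I)s_{opt}=-g,\qquad
\lambda_{opt}(\Delta-\|s_{opt}\|)=0,\qquad A+\lambda_{opt}I\succeq0 .
\]
\end{theorem}

The GLTR method of Gould, Lucidi, Roma and Toint \cite{GLTR} restricts \eqref{P}
to a Krylov subspace of dimension $k+1$. This yields an approximate solution
$s_k$ and a multiplier $\lambda_k$. Luk\v{s}an, Matonoha and Vl\v{c}ek \cite{LMV}
showed that the $\lambda_k$ increase to $\lambda_{opt}$. Zhang, Shen and Li
\cite{ZSL} bounded the errors in $s_k$ and $q(s_k)$. Further bounds are due to
Carmon and Duchi \cite{CD} for the objective value, and to Gould and Simoncini
\cite{GS} for the objective value and the residual.

A rate for the multiplier was first given by Jia and Wang \cite{JW}. Let
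$\alpha_1$ and $\alpha_n$ be the largest and smallest eigenvalues of $A$, suppose
that $\alpha_n+\lambda_{opt}>0$, and put
\[
\beta_0=\|g\|,\qquad
\kappa=\frac{\alpha_1+\lambda_{opt}}{\alpha_n+\lambda_{opt}},\qquad
t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Their main result \cite[Theorem 4.11]{JW} says that if
$\|s_{opt}\|=\|s_k\|=\Delta$, then for $k$ suitably large
\begin{equation}\label{JWbound}
\lambda_{opt}-\lambda_k\le
\left(\frac{4\eta_{k1}\Delta}{\beta_0}
+8(\alpha_1+\lambda_{opt})\eta_{k2}\Delta^2\right)t^{2(k+1)} .
\end{equation}
Here, with $T_k$ the Lanczos matrix of section~\ref{sec:gltr},
\[
\eta_{k1}=\frac{\beta_0^2}{\Delta^2+\beta_0^2e_1^T(T_k+\lambda_{opt}I)^{-2}e_1},
\qquad \eta_{k2}=\frac{2\eta_{k1}}{\beta_0^2}.
\]
Their argument starts from the nonsymmetric eigenvalue problem of order $2n$ in
\cite{AINT}. Ritz value perturbation theory and a polynomial approximation of
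$(x-\eta)^{-2}$ give a first bound of order $t^{k+1}$. A resolvent expansion and
a bound for the objective value then improve it to \eqref{JWbound}. Later Feng
and Wu \cite{FW} obtained non-asymptotic multiplier bounds, a sharper residual
bound, and a solution bound free of spectral separations.

We give a direct proof of \eqref{JWbound}. Let $x_k$ be the conjugate gradient
(CG) iterate for $(A+\lambda_{opt}I)x=-g$, which also appears in
\cite[Theorem 4.7]{JW}. The multiplier error is comparable to
$\Delta^2-\|x_k\|^2$ (Lemma~\ref{compare}), and one orthogonality relation
expresses this quantity through an arbitrary residual polynomial
(Lemma~\ref{identity}). It remains to insert a Chebyshev polynomial. We need no
augmented matrix, perturbation theory, preliminary convergence estimate or bound
on the objective value.

The words ``suitably large'' require care. Bound \eqref{JWbound} is trivial at
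the iteration $k_{\max}$ where the Lanczos process terminates, so its content
lies in a threshold that is not tied to $k_{\max}$. Theorem~\ref{main} supplies
one, in terms of $\kappa$ and the gap below $\alpha_1$.
Theorem~\ref{example} shows that no threshold can depend only on
$\alpha_1,\alpha_n,\lambda_{opt},\beta_0$ and $\Delta$. In that stronger reading
\eqref{JWbound} is false, and a factor of order $k+1$ is missing.
Theorem~\ref{main} also proves the bound with this factor, for every $k$.

All references to \cite{JW} are to its 2019 arXiv version. We know \cite{FW,GS}
only from their abstracts. We therefore claim no priority for non-asymptotic
multiplier bounds as such, or for the bounds of section~\ref{sec:other}.

Sections~\ref{sec:prelim} and~\ref{sec:gltr} collect the notation and the facts
we use. Section~\ref{sec:lambda} proves the multiplier bounds, and
section~\ref{sec:other} treats the other errors. The example is in
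section~\ref{sec:example}, and section~\ref{sec:concl} concludes. We write
$\|\cdot\|$ for the 2-norm, $\|v\|_B=(v^TBv)^{1/2}$ for a positive definite $B$,
and $e_1$ for the first coordinate vector. Arithmetic is exact, and $0^0=1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The easy case}
As in \cite{JW}, we assume that $\|s_{opt}\|=\Delta$ and that
\[
B=A+\lambda_{opt}I
\]
is positive definite. Its extreme eigenvalues are $a=\alpha_n+\lambda_{opt}$ and
$b=\alpha_1+\lambda_{opt}$, so $\kappa=b/a$. We take $a<b$, since otherwise
$s_0=s_{opt}$ and $\lambda_0=\lambda_{opt}$. From $Bs_{opt}=-g$ we have
\begin{equation}\label{basic}
\|s_{opt}\|_B^2=-g^Ts_{opt}\le\beta_0\Delta,\qquad \beta_0\le b\Delta .
\end{equation}

\subsection{Chebyshev polynomials}
Let $C_m$ be the Chebyshev polynomial of the first kind of degree $m$. The
following estimate is standard; see, e.g., \cite[Chapter 3]{Green}. We also
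record the slope at the origin.

\begin{lemma}\label{cheb}
Let $0<a\le c$, $m\ge0$ and $\rho=(\sqrt c-\sqrt a)/(\sqrt c+\sqrt a)$. There is
a polynomial $\chi_{m,c}$ of degree $m$ with $\chi_{m,c}(0)=1$ and
\[
\max_{a\le z\le c}|\chi_{m,c}(z)|\le\frac{2\rho^m}{1+\rho^{2m}}\le2\rho^m,
\qquad 0\le-\chi_{m,c}'(0)\le\frac{m}{\sqrt{ac}} .
\]
\end{lemma}

\begin{proof}
If $c=a$, take $(1-z/a)^m$. Otherwise write $\rho=e^{-\phi}$, so that
$\cosh\phi=\frac{c+a}{c-a}$ and $\sinh\phi=\frac{2\sqrt{ac}}{c-a}$, and take
$\chi_{m,c}(z)=C_m\big(\frac{c+a-2z}{c-a}\big)/\cosh m\phi$. Then
$|\chi_{m,c}|\le1/\cosh m\phi$ on $[a,c]$. Differentiating
$C_m(\cosh\phi)=\cosh m\phi$ gives $-\chi_{m,c}'(0)=m\tanh(m\phi)/\sqrt{ac}$.
\end{proof}

\section{The GLTR method}\label{sec:gltr}

Let $\mathcal S_k=\operatorname{span}\{g,Ag,\ldots,A^kg\}$, which is unchanged if
$A$ is replaced by $B$. Let $k_{\max}$ be the first $k$ for which $\mathcal S_k$
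is invariant under $A$. For $k\le k_{\max}$, the Lanczos process gives an
orthonormal basis $Q_k$ of $\mathcal S_k$ with $g=\beta_0Q_ke_1$, and the matrix
$T_k=Q_k^TAQ_k$. The GLTR iterate $s_k=Q_kh_k$ minimizes $q$ over the feasible
points of $\mathcal S_k$. By Theorem~\ref{kkt},
\begin{equation}\label{kktk}
(T_k+\lambda_kI)h_k=-\beta_0e_1,\qquad \lambda_k(\Delta-\|h_k\|)=0,\qquad
T_k+\lambda_kI\succeq0 .
\end{equation}
In what follows $k\le k_{\max}$ and, as in \cite{JW}, $\|s_k\|=\Delta$.

Put $H_k=Q_k^TBQ_k=T_k+\lambda_{opt}I$. Its eigenvalues
$\theta_0,\ldots,\theta_k$ lie in $[a,b]$. The CG iterate and its error are
\[
x_k=-\beta_0Q_kH_k^{-1}e_1,\qquad d_k=s_{opt}-x_k .
\]
The vector $x_k$ is the unique element of $\mathcal S_k$ with
$Bd_k\perp\mathcal S_k$. Thus it is the point of $\mathcal S_k$ nearest to
$s_{opt}$ in the $B$-norm. Since $\|x_k\|^2=\beta_0^2e_1^TH_k^{-2}e_1$, bound
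\eqref{JWbound} is the same as
\begin{equation}\label{JW2}
\lambda_{opt}-\lambda_k\le
\frac{16b\Delta^2+4\beta_0\Delta}{\Delta^2+\|x_k\|^2}\,t^{2(k+1)} .
\end{equation}

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k+1$
with $p(0)=1$. For $p\in\mathcal P_k$, the vector $s_{opt}-p(B)s_{opt}$ lies in
$\mathcal S_k$, because $Bs_{opt}=-g$. We recall the familiar formula
\begin{equation}\label{cgpoly}
d_k=p_k(B)s_{opt},\qquad p_k(z)=\prod_{j=0}^k(1-z/\theta_j).
\end{equation}
Indeed, $B^jg=\beta_0Q_kH_k^je_1$ for $j\le k$ by induction, so
$Q_k^TB^jg=\beta_0H_k^je_1$ for $j\le k+1$. Hence
$Q_k^TBp_k(B)s_{opt}=-\beta_0p_k(H_k)e_1=0$, which is the condition that
characterizes $d_k$.

\section{A-priori bounds for $\lambda_{opt}-\lambda_k$}\label{sec:lambda}

We first determine how far $x_k$ stays inside the trust region.

\begin{lemma}\label{identity}
Let $p\in\mathcal P_k$, $\sigma=-p'(0)$ and $y=s_{opt}-p(B)s_{opt}$. Then
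\begin{equation}\label{key}
\Delta^2-\|x_k\|^2=\|s_{opt}-y\|^2-\|x_k-y\|^2+2\sigma\|d_k\|_B^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $1-p(z)=\sigma z+z^2u(z)$, where $\deg u\le k-1$ (and $u=0$ if $k=0$). Then
$y=B(\sigma s_{opt}+v)$ with $v=-u(B)g\in\mathcal S_k$. Since $Bd_k$ is
orthogonal to $v$ and to $x_k$,
\[
d_k^Ty=\sigma\,d_k^TBs_{opt}=\sigma\|d_k\|_B^2 .
\]
Substitute this into
$\|s_{opt}-y\|^2-\|x_k-y\|^2=\Delta^2-\|x_k\|^2-2d_k^Ty$.
\end{proof}

The choice $p=p_k$ gives $y=x_k$, and so
\begin{equation}\label{exact}
\Delta^2-\|x_k\|^2=\|d_k\|^2+2\|d_k\|_B^2\sum_{j=0}^k\frac1{\theta_j}\ \ge\ 0 .
\end{equation}
The inequality $\|x_k\|\le\Delta$ is Steihaug's \cite{St}. Formula \eqref{exact}
is a form of the Gauss quadrature remainder for $z^{-2}$; see \cite{GM} for the
connection between CG and quadrature. We next pass from norms to multipliers, as
is done qualitatively in \cite{LMV}.

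\begin{lemma}\label{compare}
The multiplier error satisfies
\begin{equation}\label{twosided}
0\le a\,\frac{\Delta^2-\|x_k\|^2}{2\Delta^2}\le\lambda_{opt}-\lambda_k
\le b\,\frac{\Delta^2-\|x_k\|^2}{\Delta^2+\|x_k\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\lambda_{opt}-\lambda_k$. By \eqref{kktk},
$(H_k-\delta I)h_k=-\beta_0e_1$ and $H_k-\delta I\succeq0$. Therefore
\[
x_k=Q_k(I-\delta H_k^{-1})h_k ,
\]
and the symmetric matrix $I-\delta H_k^{-1}$ has the nonnegative eigenvalues
$1-\delta/\theta_j$. As $\|h_k\|=\Delta$, the ratio $\|x_k\|/\Delta$ lies between
the least and the greatest of them. So it equals $1-\delta/\theta$ for some
$\theta\in[a,b]$, that is,
\[
\delta=\theta\,\frac{\Delta^2-\|x_k\|^2}{\Delta^2+\Delta\|x_k\|}.
\]
Now use $\|x_k\|\le\Delta$.
\end{proof}

Let $\hat b$ be the largest eigenvalue of $B$ that is strictly less than $b$, and
put
\[
\hat t=\frac{\sqrt{\hat b}-\sqrt a}{\sqrt{\hat b}+\sqrt a}<t .
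\]
Because $\hat t<t$, there is a least integer $k_*\ge0$ such that
\begin{equation}\label{threshold}
\big(1+2(k+1)\kappa\big)\,\hat t^{\,2k}\le4t^{2(k+1)}
\qquad\text{for all }k\ge k_* .
\end{equation}
It depends only on $\kappa$ and $\hat b/a$.

\begin{theorem}\label{main}
Suppose $\|s_{opt}\|=\|s_k\|=\Delta$.
\begin{itemize}
\item[\rm(i)] For every $k\le k_{\max}$,
\begin{equation}\label{allk}
0\le\lambda_{opt}-\lambda_k\le
\frac{4b\Delta^2+8(k+1)\sqrt\kappa\,\beta_0\Delta}{\Delta^2+\|x_k\|^2}\,
t^{2(k+1)} .
\end{equation}
\item[\rm(ii)] Bound \eqref{JWbound} holds whenever
$\min\{k_*,k_{\max}\}\le k\le k_{\max}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p\in\mathcal P_k$ satisfy $\sigma=-p'(0)\ge0$ and $|p|\le\epsilon$ on the
spectrum of $B$, and let $y$ be as in Lemma~\ref{identity}. Then
$\|s_{opt}-y\|\le\epsilon\Delta$. The optimality of $x_k$ and \eqref{basic} give
$\|d_k\|_B^2\le\|s_{opt}-y\|_B^2\le\epsilon^2\beta_0\Delta$. Hence, by
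\eqref{key} and \eqref{twosided},
\begin{equation}\label{master}
0\le\lambda_{opt}-\lambda_k\le
\frac{b\,(\Delta^2+2\sigma\beta_0\Delta)}{\Delta^2+\|x_k\|^2}\,\epsilon^2 .
\end{equation}

For (i), take $p=\chi_{k+1,b}$. Lemma~\ref{cheb} gives $\epsilon=2t^{k+1}$ and
$b\sigma\le(k+1)\sqrt\kappa$.

For (ii), take $p(z)=(1-z/b)\chi_{k,\hat b}(z)$, the usual CG device for removing
an extreme eigenvalue \cite[Chapter 3]{Green}. This polynomial vanishes at $b$,
and $|p|\le|\chi_{k,\hat b}|$ on $[a,\hat b]$. So we may take
$\epsilon=2\hat t^{\,k}$, and $0\le\sigma\le(k+1)/a$. Using $\beta_0\le b\Delta$
and \eqref{threshold}, we find for $k\ge k_*$ that
\[
b\,(\Delta^2+2\sigma\beta_0\Delta)\,\epsilon^2
\le4b\Delta^2\big(1+2(k+1)\kappa\big)\hat t^{\,2k}\le16b\Delta^2t^{2(k+1)} .
\]
This proves \eqref{JW2}, which is \eqref{JWbound}. Finally, for $k=k_{\max}$ the
subspace $\mathcal S_k$ is invariant under $B^{-1}$. Then $x_k=s_{opt}$, and
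$\lambda_k=\lambda_{opt}$ by \eqref{twosided}.
\end{proof}

\begin{remark}
If $(a,\hat b,b)=(1,4,9)$, the inequality in \eqref{threshold} reads
$18k+19\le(9/4)^k$. Thus $k_*=6$, however large $n$ and $k_{\max}$ are. If
$\hat b$ is very close to $b$, then $k_*$ may exceed $k_{\max}$, and (i) is the
informative statement. Section~\ref{sec:example} shows that this situation cannot
be avoided.
\end{remark}

\section{A-priori bounds for $q(s_k)-q(s_{opt})$, $\sin\angle(s_k,s_{opt})$ and
$\|(A+\lambda_kI)s_k+g\|$}\label{sec:other}

The remaining errors are controlled by comparing $s_k$ with a rescaled
approximation of $s_{opt}$ from $\mathcal S_k$. This idea comes from \cite{ZSL};
see also \cite{CD}.

\begin{theorem}\label{others}
Suppose $\|s_{opt}\|=\|s_k\|=\Delta$. Then for every $k\le k_{\max}$,
\begin{align}
0\le q(s_k)-q(s_{opt})&\le2b\Delta^2\,t^{2(k+1)},\label{bq}\\
\sin\angle(s_k,s_{opt})\le\|s_k-s_{opt}\|/\Delta&\le2\sqrt\kappa\;t^{k+1},
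\label{bs}\\
\|(A+\lambda_kI)s_k+g\|&\le2b\Delta\,t^{k+1}.\label{br}
\end{align}
\end{theorem}

\begin{proof}
Let $\varphi$ be the angle between $s_{opt}$ and $\mathcal S_k$. Approximating
$s_{opt}$ by $s_{opt}-\chi_{k+1,b}(B)s_{opt}\in\mathcal S_k$ gives
\[
\sin\varphi\le\frac{2t^{k+1}}{1+t^{2(k+1)}}=\sin\big(2\arctan t^{k+1}\big),
\]
so $\tan(\varphi/2)\le t^{k+1}$. Let $w$ be the orthogonal projection of
$s_{opt}$ onto $\mathcal S_k$, rescaled to length $\Delta$. Then
$\|w-s_{opt}\|=2\Delta\sin(\varphi/2)\le2\Delta t^{k+1}$.

On the sphere $\|s\|=\Delta$ we have
$q(s)=g^Ts+\frac12s^TBs-\frac12\lambda_{opt}\Delta^2$, and hence
$q(s)-q(s_{opt})=\frac12\|s-s_{opt}\|_B^2$. Since $q(s_k)\le q(w)$,
\[
2\big(q(s_k)-q(s_{opt})\big)=\|s_k-s_{opt}\|_B^2\le\|w-s_{opt}\|_B^2
\le4b\Delta^2t^{2(k+1)} .
\]
This gives \eqref{bq}, and \eqref{bs} follows from $B\succeq aI$.

By \eqref{kktk}, the residual $r_k=(A+\lambda_kI)s_k+g$ is orthogonal to
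$\mathcal S_k$. Also $B(s_k-s_{opt})=r_k+(\lambda_{opt}-\lambda_k)s_k$. Therefore
\[
\|r_k\|^2+(\lambda_{opt}-\lambda_k)^2\Delta^2=\|B(s_k-s_{opt})\|^2
\le b\,\|s_k-s_{opt}\|_B^2\le4b^2\Delta^2t^{2(k+1)},
\]
which proves \eqref{br}.
\end{proof}

These bounds imply Theorems 4.10, 5.6 and 5.7 of \cite{JW}. The constants there
are larger by factors of $4$, $2$ and at least $2\sqrt\kappa$, respectively. The
sine bound in \cite[Theorem 5.4]{JW} has the same geometric rate as \eqref{bs}.
Its factor grows with $k$ and involves a spectral separation, and we do not claim
that $2\sqrt\kappa$ is always the smaller factor.

\section{An example}\label{sec:example}

The sum of $k+1$ terms in \eqref{exact} suggests that the factor $k+1$ in
\eqref{allk} is really present. We confirm this with a family of problems in
which $\alpha_1,\alpha_n,\lambda_{opt},\beta_0$ and $\Delta$ stay fixed while
$k_{\max}$ grows.

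Fix $0<a<b<\lambda$. For $N\ge2$ and $j=0,\ldots,N$, let
\[
\xi_j=\cos\frac{j\pi}{N},\qquad z_j=\frac{b+a}2-\frac{b-a}2\,\xi_j .
\]
Set $\omega_0=\omega_N=\frac1{2N}$, and $\omega_j=\frac1N$ for $0<j<N$. Define
\begin{equation}\label{data}
A=\operatorname{diag}(z_0-\lambda,\ldots,z_N-\lambda),\qquad
g=-(z_j\sqrt{\omega_j})_{j=0}^N,\qquad\Delta=1 .
\end{equation}
We use the discrete orthogonality of the Chebyshev polynomials: for
$0\le i,l\le N$,
\begin{equation}\label{orth}
\sum_{j=0}^N\omega_jC_i(\xi_j)C_l(\xi_j)=
\begin{cases}0,&i\ne l,\\ 1/2,&0<i=l<N,\\ 1,&i=l\in\{0,N\}.\end{cases}
\end{equation}
By Theorem~\ref{kkt}, $\lambda_{opt}=\lambda$ and
$s_{opt}=(\sqrt{\omega_j})_{j=0}^N$. The matrix $B=\operatorname{diag}(z_j)$ has
extreme eigenvalues $a$ and $b$, and \eqref{orth} gives
$\beta_0^2=\frac14(b+a)^2+\frac18(b-a)^2$, independently of $N$. The $z_j$ are
distinct and $g$ has no zero entry, so $k_{\max}=N$. Since $A$ is negative
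definite, \eqref{kktk} forces $\lambda_k>0$ and $\|s_k\|=\Delta$ for all $k$.
All the hypotheses of \cite{JW} are thus met.

\begin{theorem}\label{example}
For the data \eqref{data} and $0\le k<k_{\max}$,
\begin{equation}\label{lower}
\lambda_{opt}-\lambda_k\ge\frac{b(1-t^2)}{2\kappa^2}\,(k+1)\,t^{2(k+1)} .
\end{equation}
In particular, \eqref{JWbound} fails for every $k$ with
$40\kappa^2/(1-t^2)<k+1\le k_{\max}$.
\end{theorem}

\begin{proof}
Expand the polynomial in \eqref{cgpoly} as
$p_k(z)=\sum_{i=0}^{k+1}c_iC_i\big(\frac{b+a-2z}{b-a}\big)$. Since $k+1\le N$,
relation \eqref{orth} gives $\|d_k\|^2\ge\frac12\sum_ic_i^2$. We have
$C_i\big(\frac{b+a}{b-a}\big)=\frac12(t^i+t^{-i})\le t^{-i}$, so the
Cauchy--Schwarz inequality yields
\[
1=p_k(0)^2\le\Big(\sum_{i=0}^{k+1}c_i^2\Big)\sum_{i=0}^{k+1}t^{-2i}
\le2\|d_k\|^2\,\frac{t^{-2(k+1)}}{1-t^2}.
\]
By \eqref{twosided} and \eqref{exact},
\[
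\lambda_{opt}-\lambda_k\ge a\,\|d_k\|_B^2\sum_{j=0}^k\frac1{\theta_j}
\ge\frac{a^2}{b}\,(k+1)\,\|d_k\|^2 .
\]
The last two displays prove \eqref{lower}. By \eqref{basic}, the right-hand side
of \eqref{JW2} is at most $20b\,t^{2(k+1)}$, and the second assertion follows.
\end{proof}

For instance, with $a=1$ and $b=4$, bound \eqref{JWbound} fails for
$720\le k<N$, and $N$ is arbitrary. We have not tried to reduce the number $720$.

\begin{remark}
The example also locates a gap in the argument of \cite{JW}. The proof of
Theorem 4.8 there asserts, by continuity, that
\[
e_1^T(T_k+\lambda_kI)^{-1}e_1-e_1^T(T_{k_{\max}}+\lambda_{opt}I)^{-1}e_1\le0
\]
for $k$ suitably large. This says that $g^Ts_k\ge g^Ts_{opt}$. But the negative
quantity with which the left-hand side is compared also tends to zero, so
continuity does not decide the sign. The optimality conditions give
\[
(\lambda_{opt}-\lambda_k)\Delta^2
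=2\big(q(s_k)-q(s_{opt})\big)-g^T(s_k-s_{opt}).
\]
With \eqref{bq}, the asserted sign would imply
$\lambda_{opt}-\lambda_k\le4b\,t^{2(k+1)}$. It is therefore wrong throughout the
range of failure in Theorem~\ref{example}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The multiplier error of the GLTR method is governed by the distance from a CG
iterate to the trust-region boundary, and identity \eqref{key} bounds this
distance through any residual polynomial. One choice of polynomial proves the
bound of Jia and Wang, with their constants, beyond an explicit threshold.
Another gives a bound of order $(k+1)t^{2(k+1)}$ at every iteration. When only
the ends of the spectrum are known, this order in $k$ cannot be improved.

\end{document}
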